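# Bilevel Optimization without Lipschitz Gradients: A New Algorithm and Nearly Tight Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao, Gong and Liu (2024) find an $\epsilon$-stationary point of a stochastic bilevel problem in $\widetilde O(\epsilon^{-4})$ oracle calls, assuming a relaxed smooth upper level and a strongly convex lower level. Their analysis needs locally Lipschitz upper-level gradients, Lipschitz lower-level Hessians and light-tailed lower-level noise. We remove all three requirements. Our algorithm, BO-TRACK, allows any modulus of continuity, unbounded upper-level gradients, and noise with only a second moment. For a Hölder modulus of exponent $\nu\in(0,1]$, it finds an $\epsilon$-stationary point with
$$O\big(\epsilon^{-\max\{3+1/\nu,\;1+2/\nu\}}\big)$$
stochastic gradients and Hessian-vector products, in any dimension. We prove that this exponent is optimal among randomized algorithms for every $\nu$. The bounds match up to constants for $\nu\le 1/2$ and $\nu=1$, and up to logarithmic factors otherwise. Thus the bilevel exponent equals the single-level exponent exactly when $\nu\ge1/2$. Under the assumptions of Hao et al., the total cost is $O(\epsilon^{-4})$, and the number of lower-level gradients falls from $\widetilde O(\epsilon^{-4})$ to the optimal $O(\epsilon^{-2})$.

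## 1 Introduction

In meta-learning and hyperparameter selection, one objective is evaluated at the minimizer of another. This gives the bilevel problem
$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y).$$
We take $g$ strongly convex in $y$, allow $f$ to be nonconvex, and observe derivatives only through noisy estimates.

Most analyses assume that $\nabla f$ is Lipschitz. Hao et al. (2024) let the Lipschitz constant grow with the gradient norm, and Gong et al. (2024a) recovered their rate with a single loop. Even this relaxed condition forces bounded curvature wherever the gradient is bounded. It therefore excludes a loss as simple as $|t|^{1+\nu}$ with $\nu<1$.

Two obstacles appear without Lipschitz gradients. First, a gradient of $f$ is informative only within distance $r\approx\epsilon^{1/\nu}$ of the lower-level solution, and restoring that accuracy after each step is expensive. Second, rare large lower-level errors can reach regions where nothing controls $f$.

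BO-TRACK keeps a running estimate of $\nabla_y g$, updated by Hessian-vector products, and lets an online learner move $x$ and $y$ together. Our contributions are the following.

- We extend the theorem of Hao et al. to arbitrary moduli of continuity and to bounded variance, with the same notion of stationarity (Theorem 1).
- We prove lower bounds with the same exponent for every Hölder class (Theorem 2). For $\nu<1/2$, the lower level makes the problem polynomially harder than single-level optimization.
- In the original setting we remove the logarithms in $1/\epsilon$. The whole run uses, up to a constant, as many lower-level gradients as one lower-level solve.

**Table 1.** Oracle calls for an $\epsilon$-stationary point at fixed confidence.

| Method | $\nabla f$ | Hessian of $g$ | Noise in $\nabla_y g$ | Calls |
|---|---|---|---|---|
| MA-SOBA (Chen et al., 2023) | Lipschitz | Lipschitz | bounded variance | $O(\epsilon^{-4})$ |
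| BO-REP (Hao et al., 2024), SLIP (Gong et al., 2024a) | relaxed Lipschitz | Lipschitz | light tails | $\widetilde O(\epsilon^{-4})$ |
| This work, $\nu=1$ | relaxed Lipschitz | Lipschitz | bounded variance | $\Theta(\epsilon^{-4})$ |
| This work, $\frac12<\nu<1$ | relaxed Hölder | Hölder | bounded variance | $\widetilde\Theta(\epsilon^{-3-1/\nu})$ |
| This work, $0<\nu\le\frac12$ | relaxed Hölder | Hölder | bounded variance | $\Theta(\epsilon^{-1-2/\nu})$ |

## 2 Preliminaries and Problem Setup

Norms are Euclidean or operator norms. Write $u=(x,y)$, $u^*(x)=(x,y^*(x))$ and $c(u)=\nabla_y g(u)$. Let $A(u)=[A_x(u)\ \ A_y(u)]$ be the Jacobian of $c$, so that $A_y=\nabla_y^2g$. Implicit differentiation gives
$$\nabla\Phi(x)=P(x)\nabla f(u^*(x)),\qquad P(x)=\big[\,I\ \ -A_x^\top A_y^{-1}\big]\Big|_{u^*(x)}.$$
We are given $x_0$, a number $\Delta>0$ with $\Phi(x_0)-\inf\Phi\le\Delta$, and a point within distance $D_0$ of $y^*(x_0)$. Fix a nondecreasing function $\omega:[0,\infty)\to[0,\infty]$ with $\omega(t)\to0$ as $t\to0$.

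**Assumption 1 (Relaxed continuity).** The function $f$ is differentiable, and for all $u,u'$ and $\bullet\in\{x,y\}$,
$$\|\nabla_\bullet f(u)-\nabla_\bullet f(u')\|\le(1+\|\nabla_\bullet f(u)\|)\,\omega(\|u-u'\|).$$

**Assumption 2.** (i) $\|\nabla_y f(u^*(x))\|\le M_0$ for all $x$. (ii) The map $c$ is differentiable and $A_y\succeq\mu I$ with $\mu>0$. (iii) $\|A(u)\|\le L$ and $\|A(u)-A(u')\|\le L\,\omega(\|u-u'\|)$.

**Assumption 3.** Each oracle call uses fresh randomness and gives an unbiased estimate $\widehat{\nabla f}(u)$ or $\hat c(u)$, or the product of a vector with an unbiased estimate $\hat A(u)$ or its transpose. These satisfy
$$\mathbb E\|\widehat{\nabla f}-\nabla f\|^2\le\sigma_f^2,\qquad \mathbb E\|\hat c-c\|^2\le\sigma_g^2,\qquad \mathbb E\|\hat A\|^2\le L^2 .$$

**Remark.** The assumptions of Hao et al. imply ours with $\omega$ linear near zero (Appendix B). For a sample loss $G$, both $\hat As$ and $\hat A^\top z$ are Hessian-vector products of $G$. BO-REP uses only the second kind, while we use both.

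**Definition 1.** A point $x$ is $\epsilon$-stationary if $\|\nabla\Phi(x)\|\le\epsilon$.

Throughout, $\kappa=L/\mu$ and $M=2M_0+2$. We fix $R>0$ such that $\omega(3R)\le1/2$ and $MR\le\Delta$.

## 3 Algorithm and Theoretical Analysis

### 3.1 Main Challenges and Algorithm Design

**Main Challenges.** Let $r$ be the scale at which $\omega(r)\approx\epsilon$. Hypergradient descent takes about $1/(r\epsilon)$ steps of length $r$. Recomputing $y^*$ to accuracy $r$ after each step, in the manner of BO-REP, costs about $r^{-2}$ samples each time. In the Hölder case this count is $\epsilon^{-1-3/\nu}$, which exceeds the optimal rate for every $\nu<1$. Moreover, without light tails we cannot expect accuracy $r$ at every iteration.

**Algorithm Design.** The change of $c$ along a step $s$ has an unbiased estimate $\hat As$ whose variance is proportional to $\|s\|^2$. Tracking $c$ along a short path is therefore much cheaper than estimating it afresh. This observation is due to Arjevani et al. (2020) in single-level optimization.

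Our tracker $h_t\approx c(u_t)$ has two uses. The step $-\gamma h_t$ pulls $y$ toward $y^*(x)$, and $z_t=\lambda h_t$ acts as a multiplier for the constraint $c=0$. The rest of the step is chosen by an online learner, following Cutkosky et al. (2023). No linear system is solved.

Let $\Gamma=\mathrm{diag}(\kappa^{-1}I_{d_x},I_{d_y})$ and $I_k=\{kT,\dots,(k+1)T-1\}$. Let $\Pi_\eta$ be the projection onto the centered ball of radius $\eta$.

**Algorithm 1 (BO-TRACK).**

1. Run the SGD of Lemma 7 long enough that $\mathbb E\|y_0-y^*(x_0)\|^2\le\Delta\eta/(B\epsilon_0)$. Set $h_0=0$.
2. For $k=0,\dots,K-1$, set $v_{kT}=0$, and for $t\in I_k$:
   - Set $s_t=\Gamma v_t-(0,\gamma h_t)$, $u_{t+1}=u_t+s_t$ and $z_t=\lambda h_t$.
   - Draw $w_t$ uniformly from the segment $[u_t,u_{t+1}]$. Set $l_t=\Gamma\big(\widehat{\nabla f}(w_t)+\hat A(w_t)^\top z_t\big)$.
   - Set $v_{t+1}=\Pi_\eta\big(v_t-\eta\, l_t/(\sum_{j=kT}^t\|l_j\|^2)^{1/2}\big)$, with $0/0=0$.
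   - Let $\hat A_ts_t$ be the mean of $B$ products taken at independent uniform points of the segment.
   - Draw $\iota_t\sim\mathrm{Bernoulli}(q)$. If $\iota_t=1$, let $\hat c_t$ be the mean of $B$ samples of $\hat c(u_t)$.
   - Set $h_{t+1}=h_t+\hat A_ts_t+\beta\iota_t(\hat c_t-h_t)$.
3. For a uniformly random $k$, return the *candidate* $\big(u_{kT},(w_t,z_t)_{t\in I_k}\big)$.

We run Algorithm 1 several times, select one candidate by the test in Appendix E, and output its point $x_{kT}$.

### 3.2 Main Results

**Theorem 1.** Suppose Assumptions 1–3 hold, $0<\epsilon\le M^2R/\Delta$ and $\delta\in(0,1)$. Put
$$a=2\cdot10^4,\qquad \epsilon_0=\frac{\epsilon}{10a\kappa},\qquad T=\Big\lceil\frac{(\kappa M+\sigma_f)^2}{\epsilon_0^2}\Big\rceil,$$
and take any $r\in(0,R]$ with $\omega(r)\le T^{-1/2}$. Choose
$$\varrho=\frac ra,\quad \eta=\frac\varrho T,\quad \gamma=\frac1{\mu T},\quad \lambda=\frac{\epsilon_0}{L^2\eta},\quad K=\Big\lceil\frac{\Delta}{\varrho\epsilon_0}\Big\rceil,$$
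$$B=\max\Big\{1,\Big\lceil\frac{\kappa\sigma_g}{T\mu\varrho}\Big\rceil\Big\},\quad \beta=\min\Big\{1,\frac{B\mu^2\varrho^2}{\sigma_g^2}\Big\},\quad q=\frac{\kappa^2}{\beta BT^2}.$$
Then $O(\log(2/\delta))$ runs, followed by selection, give an $\epsilon$-stationary point with probability at least $1-\delta$. Up to absolute constants, step 2 of a run makes
$$\frac{\kappa^3(\kappa M+\sigma_f)^2\Delta}{r\epsilon^3}+\frac{\kappa^2\sigma_g\Delta}{\mu r^2\epsilon}$$
calls, and the second term involves only the lower level. With the problem constants fixed, the total number of calls is
$$O\Big(\big(r^{-1}\epsilon^{-3}+r^{-2}\epsilon^{-1}\big)\log\tfrac2\delta+\big(\epsilon^{-2}+r^{-2}\big)\log^2\tfrac2\delta\Big).$$

**Corollary 1.** Fix $\delta$ and $\nu\in(0,1]$. If $\omega(t)=O(t^\nu)$ as $t\to0$, then $O(\epsilon^{-3-1/\nu}+\epsilon^{-1-2/\nu})$ calls suffice. If $\nu=1$, only $O(\epsilon^{-2})$ of them, in expectation, are lower-level gradients.

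Let $\mathcal P_\nu$ be the class of problems and oracles, of any dimension, that satisfy Assumptions 1–3 with $\omega(t)=t^\nu$, $L=2$, $\mu=M_0=\sigma_f=\sigma_g=\Delta=1$, $x_0=0$ and $y^*(0)=0$.

**Theorem 2.** Fix $\nu\in(0,1]$ and let $\epsilon$ be sufficiently small. Suppose a randomized algorithm makes at most $N$ calls and, on every member of $\mathcal P_\nu$, returns an $\epsilon$-stationary point with probability at least $1/2$. Then:

(i) $N=\Omega(\epsilon^{-1-2/\nu})$.

(ii) If $\nu\ge1/2$, then $N=\Omega\big(\epsilon^{-3-1/\nu}/\log^{C}(1/\epsilon)\big)$ for an absolute constant $C$. For $\nu=1$ the logarithm can be dropped.

Both bounds hold even if each call returns $\widehat{\nabla f}$, $\hat c$ and the whole matrix $\hat A$.

**Remark.** A single-level problem is the case $g=y^2/2$, $\sigma_g=0$, for which our method uses $O(\epsilon^{-3-1/\nu})$ calls. Part (i) therefore separates bilevel from single-level optimization when $\nu<1/2$. The case $\nu=1$ of part (ii) is the bound of Arjevani et al. (2023).

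**Remark.** The $O(\epsilon^{-2})$ count is also optimal. Take $f=\sqrt{1+(x-y)^2}$ and $g=(y-\theta)^2/2$ with $\theta=\pm2\epsilon$, and add standard Gaussian noise to $c$. For small $\epsilon$, an $\epsilon$-stationary point determines $\theta$. Only $\hat c$ depends on $\theta$, and telling these two Gaussian means apart with probability $2/3$ takes $\Omega(\epsilon^{-2})$ samples.

### 3.3 Sketch of the Proof

Put $N=KT$, $S=\epsilon_0\sqrt T$, $e_t=h_t-c(u_t)$ and $d(u)=\|y-y^*(x)\|$.

We analyze a *guarded run*, which exists only in the proof. At any time $0\le t\le N$ with $\|e_t\|>\mu R/2$, it *resets* $(y_t,h_t)$ to $(y^*(x_t),0)$. Driven by the same randomness, the guarded and true runs agree unless a reset occurs. Lemmas 1–3 concern the guarded run, and quantities indexed by $t$ are taken after any reset at time $t$.

**Lemma 1 (Lower-Level Error).** For all $t$ and $\theta\in[0,1]$,
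$$d(u_t+\theta s_t)\le\Big(1-\frac\theta T\Big)d(u_t)+\frac\theta T\Big(\frac{\|e_t\|}\mu+2\varrho\Big)\le R .$$

**Lemma 2 (Descent).** Let $V_t=f(u_t)+\lambda\big(\frac12\|h_t\|^2+3B\|e_t\|^2\big)$, and let $V_{t+1}^-$ be the value at time $t+1$ before any reset. With $\mathbb E_t$ conditioning on the history before step $t$,
$$\mathbb E_tV^-_{t+1}-V_t\le\mathbb E_t\langle l_t,v_t\rangle+\eta\epsilon_0\Big(13-\frac{L^2\|z_t\|^2}{2S^2}-\frac{\|e_t\|^2}{\mu^2\varrho^2}\Big).$$

For epoch $k$, define
$$p_k=\frac1T\sum_{t\in I_k}\Gamma\big(\nabla f(w_t)+A(w_t)^\top z_t\big),\qquad Z_k=\Big(\frac1T\sum_{t\in I_k}\|z_t\|^2\Big)^{1/2}.$$

**Lemma 3 (Progress in an Epoch).** For each $k$,
$$\mathbb E\sum_{t\in I_k}\langle l_t,v_t\rangle\le T\eta\epsilon_0\Big(175-\frac{\mathbb E\|p_k\|}{2\epsilon_0}+\frac{L^2\,\mathbb EZ_k^2}{4S^2}\Big).$$

**Remark.** No bound on $\nabla_xf$ is needed. A large gradient increases the regret in proportion to $\sqrt T$, but increases the progress in proportion to $T$.

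Let $\mathrm{rad}_k$ be the largest distance from $u^*(x_{kT})$ to the points $u_{kT}$ and $w_t$, $t\in I_k$. The *score* of the candidate is
$$\chi=\frac{\|p_k\|}{\epsilon_0}+\frac{LZ_k}{S}+\frac{\mathrm{rad}_k}{\varrho}.$$

**Lemma 4 (Small Score).** The true run returns a candidate with $\chi\le4000$ with probability at least $3/4$.

**Remark.** Each reset releases far more potential than is available on average, so resets are unlikely. This replaces the light-tail argument of Hao et al.

**Lemma 5 (Stationarity).** If a candidate has $\chi\le a$, then its point $x_{kT}$ is $\epsilon$-stationary.

For Theorem 2, we place a narrow *lock* at the start of each link of a hard chain. The lock hides the next direction until a *key* coordinate becomes large. In part (i), the keys are coordinates of $y^*(x)$ of size about $r$, and each costs $r^{-2}$ samples to find. In part (ii), each key is the last coordinate of a smaller chain. This nesting keeps the gradient Hölder continuous at all scales.

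## 4 Conclusion

With Hessian-vector products and $\nu$-Hölder derivatives, the optimal exponent of stochastic bilevel optimization is $\max\{3+1/\nu,\,1+2/\nu\}$. One algorithm attains it while allowing unbounded upper-level gradients and assuming only second moments. A polylogarithmic gap remains for $1/2<\nu<1$. The algorithm needs the problem constants, and its leading term does not vanish with the noise. We have not evaluated it experimentally.

## A Related Work

**Bilevel Optimization.** Nonasymptotic analysis with a strongly convex lower level goes back to Ghadimi and Wang (2018). The closest results to ours are those of Hao et al. (2024) and Gong et al. (2024a). Gong et al. (2024b) obtain $\widetilde O(\epsilon^{-3})$ under stronger assumptions on the samples, and Chen et al. (2026) study the condition number. Without Hessian-vector products, the optimal rate is $\epsilon^{-6}$ (Gu et al., 2026b; Pan and Yang, 2026; Zhang et al., 2026). All of these works assume locally Lipschitz derivatives. The constraint $\nabla_yg=0$ was penalized by Mehra and Hamm (2021) and also underlies the method of Gu et al. (2026a).

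**Weak Smoothness.** Cartis et al. (2017) treat Hölder gradients in deterministic single-level problems. Querying a random point of the step comes from Zhang et al. (2020), and the reduction to regret comes from Cutkosky et al. (2023). Those papers, like Yao et al. (2024) and Kornowski (2026), concern Goldstein-type stationarity for nonsmooth problems. Our tracker adapts Arjevani et al. (2020) and Tran and Cutkosky (2022). The selection step follows Ghadimi and Lan (2013).

**Lower Bounds.** We borrow the basic chain, the random rotation and the bounded embedding from Carmon et al. (2020). Bernoulli oracles and smooth gates come from Arjevani et al. (2023). To our knowledge, the locks with lower-level keys and their nesting are new.

## B Properties of Assumptions 1–3

Suppose the assumptions of Hao et al. hold, and let $L'$ be their smoothness constant for $g$. Their constants give Assumption 3 with $L=L'+\sqrt2\sigma_{g,2}$ and $\sigma_f^2=\sigma_{f,1}^2+\sigma_{f,2}^2$. By Jensen's inequality we may take $\sigma_g=\sigma_{g,1}$. Assumptions 1 and 2 then hold with
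$$\omega(t)=\max\{L_{x,0},L_{x,1},L_{y,0},L_{y,1},(\tau+\rho)/L\}\,t$$
for $t\le(2L_{x,1}^2+2L_{y,1}^2)^{-1/2}$, and $\omega(t)=\infty$ for larger $t$.

## C Technical Lemmas

**Lemma 6.**

(a) $\|P(x)\|\le\kappa$, the map $u^*$ is $\kappa$-Lipschitz, and $P(x)A(u^*(x))^\top=0$.

(b) For $0\le\gamma'\le1/L$, we have $\|y-\gamma'c(u)-y^*(x)\|\le(1-\gamma'\mu)d(u)$.

(c) If $d(u)\le R$, then $\|\nabla_yf(u)\|\le M$ and $|f(u)-\Phi(x)|\le MR$.

*Proof.* (a) We have $\|P\|^2=1+\|A_y^{-1}A_x\|^2=\|A_y^{-1}A\|^2\le\kappa^2$. The Jacobian of $u^*$ is $P^\top$, and $PA^\top=A_x^\top-A_x^\top=0$.

(b) The map $y\mapsto y-\gamma'c(x,y)$ fixes $y^*(x)$, and its Jacobian $I-\gamma'A_y$ has norm at most $1-\gamma'\mu$.

(c) Assumption 1 gives $\|\nabla_yf(u)\|\le M_0+(1+M_0)/2\le M$. Integrate from $y^*(x)$ to $y$. ∎

**Lemma 7 (SGD).** Fix $x$ and set $y^j=y^{j-1}-\hat c(x,y^{j-1})/(\mu(j+\kappa))$. Then
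$$\mathbb E\|y^J-y^*(x)\|^2\le\frac{\kappa^2\|y^0-y^*(x)\|^2}{J^2}+\frac{\sigma_g^2}{\mu^2J}.$$

*Proof.* Let $E_j=\mathbb E\|y^j-y^*(x)\|^2$. Lemma 6(b) gives $(j+\kappa)^2E_j\le(j-1+\kappa)^2E_{j-1}+\sigma_g^2/\mu^2$. Sum over $j$. ∎

**Lemma 8 (Adaptive regret; see Orabona, 2019).** With all sums over $t\in I_k$,
$$\sum\langle l_t,v_t\rangle\le-\eta\Big\|\sum l_t\Big\|+3\eta\Big(\sum\|l_t\|^2\Big)^{1/2}.$$

*Proof.* Discard any initial zero losses, and let $G_t=(\sum_{j=kT}^t\|l_j\|^2)^{1/2}$. For $\|v\|\le\eta$, nonexpansiveness of the projection gives
$$\langle l_t,v_t-v\rangle\le\frac{G_t}{2\eta}\big(\|v_t-v\|^2-\|v_{t+1}-v\|^2\big)+\frac{\eta\|l_t\|^2}{2G_t}.$$
Let $G$ be the last $G_t$. Since $G_t$ is nondecreasing, the first terms sum to at most $2\eta G$. Since $\|l_t\|^2/G_t\le2(G_t-G_{t-1})$, the second terms sum to at most $\eta G$. Minimize over $v$. ∎

## D Proof of Lemmas in Section 3.3

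Put $\alpha=\kappa^2/T^2$. Since $\epsilon\le M^2R/\Delta\le M$, the parameters satisfy
$$T\ge144\kappa^2,\quad S\ge\kappa M+\sigma_f,\quad \alpha=L^2\gamma^2=q\beta B,\quad q\beta^2\sigma_g^2\le L^2\eta^2, \tag{1}$$
$$\Delta\le N\eta\epsilon_0\le2\Delta,\qquad K\varrho\ge R,\qquad \Xi:=\lambda\mu^2R^2=\frac{S^2R^2}{\epsilon_0\kappa^2\varrho}\ge\frac{M^2R}{\epsilon_0}\ge10a\Delta. \tag{2}$$
The choice of $B$ ensures $q\le1$.

### D.1 Proof of Lemma 1

Write $v_t=(v^x,v^y)$. The point $u_t+\theta s_t$ has components
$$x_t+\theta v^x/\kappa\qquad\text{and}\qquad y_t-\theta\gamma c(u_t)-\theta\gamma e_t+\theta v^y.$$
By Lemma 6(a,b),
$$d(u_t+\theta s_t)\le(1-\theta\gamma\mu)d(u_t)+\theta\gamma\|e_t\|+2\theta\eta,$$
which is the first inequality.

The guard ensures $\|e_t\|/\mu+2\varrho\le R$. Also $d(u_0)\le\|c(u_0)\|/\mu=\|e_0\|/\mu\le R$, and a reset sets $d$ to zero. The second inequality follows by induction. ∎

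In particular, $u_t$ and $h_t$ are bounded in the guarded run, so all expectations below are finite.

### D.2 Proof of Lemma 2

We drop the index $t$. Let $\bar A=\int_0^1A(u+\theta s)\,d\theta$ and $n=\hat c_t-c(u)$. Then $c(u+s)-c(u)=\bar As$ and $\mathbb E_t\hat A_t=\bar A$. Before any reset, the next values are
$$e^+=(1-\beta\iota)e+\beta\iota n+(\hat A_t-\bar A)s,\qquad h^+=h+\hat A_ts+\beta\iota(n-e).$$
The three terms of $e^+$ are orthogonal in conditional expectation, and $\mathbb E(1-\beta\iota)^2\le1-q\beta$. By (1),
$$B\big(\mathbb E_t\|e^+\|^2-\|e\|^2\big)\le-\alpha\|e\|^2+L^2\eta^2+L^2\|s\|^2,$$
$$\tfrac12\big(\mathbb E_t\|h^+\|^2-\|h\|^2\big)\le\langle h,\bar As\rangle+\alpha\|h\|\|e\|+\alpha\|e\|^2+L^2\eta^2+L^2\|s\|^2 .$$
Add three times the first inequality to the second. Use $\|h\|\|e\|\le\|h\|^2/4+\|e\|^2$ and $L^2\|s\|^2\le2L^2\eta^2+2\alpha\|h\|^2$. The expected increase of $\frac12\|h\|^2+3B\|e\|^2$ is then at most
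$$\langle h,\bar As\rangle+9\alpha\|h\|^2-\alpha\|e\|^2+12L^2\eta^2 .$$
Strong convexity gives $\langle h,\bar As\rangle\le\langle\Gamma\bar A^\top h,v\rangle-\|h\|^2/T$, and (1) gives $9\alpha\le1/(4T)$.

For the upper level, Lemmas 1 and 6(c) give
$$f(u+s)-f(u)=\mathbb E_t\langle\nabla f(w),s\rangle\le\mathbb E_t\langle\Gamma\nabla f(w),v\rangle+\frac{M\|h\|}{\mu T}.$$
The last term is at most $\frac{\lambda}{4T}\|h\|^2+\frac{M^2}{\lambda\mu^2T}$. Altogether,
$$\mathbb E_tV^-_{t+1}-V_t\le\mathbb E_t\langle l,v\rangle-\frac{\|z\|^2}{2\lambda T}-\lambda\alpha\|e\|^2+12\lambda L^2\eta^2+\frac{M^2}{\lambda\mu^2T}.$$
To finish, use $\kappa M\le S$ and the identities
$$\lambda L^2\eta^2=\eta\epsilon_0,\qquad \frac1{\lambda T}=\frac{\eta\epsilon_0L^2}{S^2},\qquad \lambda\alpha=\frac{\eta\epsilon_0}{\mu^2\varrho^2}.\qquad∎$$

### D.3 Proof of Lemma 3

During an epoch, $x$ travels at most $\varrho/\kappa$, so $u^*(x)$ travels at most $\varrho$. By Lemma 1, any two points $w_t$ of the epoch are within distance $3R$. Let $\bar g$ be the epoch average of $\nabla_xf(w_t)$. Averaging Assumption 1 gives
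$$\|\nabla_xf(w_t)-\bar g\|\le\tfrac12\big(1+\|\nabla_xf(w_t)\|\big),\qquad\text{so}\qquad\|\nabla_xf(w_t)\|\le1+2\|\bar g\|.$$
The $x$-block of $p_k$ shows that $\|\bar g\|/\kappa\le\|p_k\|+LZ_k$. Hence $\bar l_t:=\Gamma(\nabla f(w_t)+A(w_t)^\top z_t)$ satisfies
$$\|\bar l_t\|\le2M+2\|p_k\|+2LZ_k+L\|z_t\|,$$
and by Minkowski's inequality,
$$\Big(\sum\|\bar l_t\|^2\Big)^{1/2}\le\sqrt T\,\big(2M+2\|p_k\|+3LZ_k\big).$$
The errors $l_t-\bar l_t$ are martingale differences with total second moment at most $T(\sigma_f^2+L^2\mathbb EZ_k^2)$. Lemma 8 and Jensen's inequality now give
$$\mathbb E\sum\langle l_t,v_t\rangle\le-\eta(T-6\sqrt T)\,\mathbb E\|p_k\|+\eta\sqrt T\Big(6M+4\sigma_f+13L\sqrt{\mathbb EZ_k^2}\Big).$$
We have $T-6\sqrt T\ge T/2$ and $6M+4\sigma_f\le6S$. Also $13L\sqrt{\mathbb EZ_k^2}\le169S+L^2\mathbb EZ_k^2/(4S)$. Since $\sqrt T\,S=T\epsilon_0$, the claim follows. ∎

### D.4 Proof of Lemma 4

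**Resets.** Before a possible reset at time zero, $\|e_0\|=\|c(u_0)\|\le L\,d(u_0)$. Step 1 therefore gives $\lambda B\,\mathbb E\|e_0\|^2\le\Delta$. By Markov's inequality, a reset at time zero has probability at most $4\Delta/\Xi$. By Lemma 6(c),
$$\mathbb EV_0-\mathbb EV_N\le\Delta+2MR+3\Delta\le6N\eta\epsilon_0 .$$
A later reset raises $f$ by at most $MR\le\Xi/4$ and lowers the rest of $V$ by at least $3\Xi/4$. Let $J$ be the number of these later resets.

Sum Lemma 2 over $t$, apply Lemma 3, and divide by $N\eta\epsilon_0$. With $k$ and $t$ uniformly random,
$$\frac{\mathbb E\|p_k\|}{2\epsilon_0}+\frac{L^2\,\mathbb EZ_k^2}{4S^2}+\frac{\mathbb E\|e_t\|^2}{\mu^2\varrho^2}+\frac{\Xi\,\mathbb EJ}{2N\eta\epsilon_0}\le13+175+6\le200. \tag{3}$$
By (2), the probability of any reset is at most $804\Delta/\Xi<1/8$.

**Radius.** Put $b_k=2\varrho+\frac1{\mu T}\sum_{t\in I_k}\|e_t\|$. By (3), $\mathbb Eb_k\le17\varrho$. Lemma 1 gives
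$$d(u_{(k+1)T})\le\tfrac12d(u_{kT})+b_k,\qquad \mathrm{rad}_k\le\varrho+d(u_{kT})+b_k .$$
Summing the first inequality over $k$ yields $\mathbb E\,d(u_{kT})\le2R/K+34\varrho\le36\varrho$. Thus $\mathbb E\,\mathrm{rad}_k\le54\varrho$.

**Score.** In the guarded run, $\mathbb E\chi\le400+\sqrt{800}+54<500$, so $\Pr(\chi>4000)\le1/8$. The true run differs from the guarded run with probability below $1/8$. ∎

### D.5 Proof of Lemma 5

Let $x=x_{kT}$, $u^*=u^*(x)$ and $P=P(x)$. Since $PA(u^*)^\top=0$,
$$\nabla\Phi(x)=P\Gamma^{-1}p_k-\frac1T\sum_tP\big(\nabla f(w_t)-\nabla f(u^*)\big)-\frac1T\sum_tP\big(A(w_t)-A(u^*)\big)^\top z_t .$$
Every $w_t$ is within $a\varrho=r$ of $u^*$, and $\omega(r)\le\epsilon_0/S\le1/2$. We bound the three terms in turn.

- Since $\|P\Gamma^{-1}\|\le2\kappa$, the first has norm at most $2\kappa a\epsilon_0$.
- The second has norm at most $\omega(r)\big(1+\|\nabla_xf(u^*)\|+\kappa(1+M_0)\big)$. Since $\|\nabla_xf(u^*)\|\le\|\nabla\Phi(x)\|+\kappa M_0$, this is at most $\frac12\|\nabla\Phi(x)\|+\epsilon_0$.
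- The third has norm at most $\kappa\,\omega(r)LZ_k\le\kappa a\epsilon_0$.

Therefore $\|\nabla\Phi(x)\|\le8a\kappa\epsilon_0\le\epsilon$. ∎

## E Proof of Theorem 1

**Selection.** Fix a candidate. Its $Z_k$ is known. Estimate $p_k$ using $400$ fresh samples of each oracle at every $w_t$. The mean error is at most
$$\frac{\sigma_f+LZ_k}{20\sqrt T}\le\frac{\epsilon_0(1+\chi)}{20}.$$
Estimate $y^*(x_{kT})$, and hence $\mathrm{rad}_k$, by $\lceil20\kappa+400\sigma_g^2/(\mu\varrho)^2\rceil$ steps of SGD started at $y_{kT}$. By Lemma 7, the mean error is at most $\varrho(1+\chi)/20$.

By Markov's inequality, the resulting estimate of the score satisfies
$$|\hat\chi-\chi|\le(1+\chi)/2 \tag{4}$$
with probability at least $4/5$.

Generate $m=\lceil\log_4(2/\delta)\rceil$ independent candidates. For each, take the median of $O(\log(2m/\delta))$ independent estimates, and select the candidate with the smallest median. By Lemma 4 and Hoeffding's inequality, with probability at least $1-\delta$ some candidate has $\chi\le4000$ and all medians satisfy (4). The selected candidate then has $\chi\le3\cdot4000+2\le a$, and Lemma 5 applies.

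**Oracle calls.** Step 2 makes $N=KT$ upper-level calls and $O(BN)$ lower-level calls, where
$$BN\le N+\frac{K\kappa\sigma_g}{\mu\varrho},\qquad K\le\frac{2\Delta}{\varrho\epsilon_0}.$$
This gives the explicit bound. Now fix the problem constants. By Lemma 7, step 1 costs $O(1+B\epsilon_0/\eta)=O(1+\epsilon^2BN)$ calls. Each score estimate costs $O(\epsilon^{-2}+\sigma_g^2r^{-2})$. Adding these proves the theorem. ∎

**Proof of Corollary 1.** Take $r\asymp\epsilon^{1/\nu}$. If $\nu=1$, then $B=O(1)$, $K/T=O(1)$ and $1/\beta=O(\epsilon^{-2})$. Step 2 draws on average $qBN=\kappa^2K/(T\beta)=O(\epsilon^{-2})$ lower-level gradients. Step 1 and the selection also draw $O(\epsilon^{-2})$. ∎

## F Optimality of Our Complexity Results

This appendix proves Theorem 2. Its notation is local, and $C$ denotes absolute constants that may change between occurrences.

### F.1 A Chain with Locks

We start from the chain of Carmon et al. (2020). Let $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$, and $\Psi(s)=0$ otherwise. Let $\phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$, and set
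$$\Lambda(s,t)=\Psi(-s)\phi(-t)-\Psi(s)\phi(t),\qquad F_m(b)=\Lambda(1,b_1)+\sum_{i=1}^{m-1}\Lambda(b_i,b_{i+1}).$$
The link $\Lambda$ vanishes for $|s|\le1/2$. It is smooth and bounded, with bounded first and second derivatives. Hence $|F_m|\le Cm$, $\|\nabla F_m\|_\infty\le C$ and $\|\nabla^2F_m\|\le C$. Moreover,
$$|b_m|<1\ \Longrightarrow\ \text{some $j$ has } |b_j|<1\text{ and }|\partial_jF_m(b)|>1. \tag{5}$$
Indeed, take the first $j$ with $|b_j|<1$. Both partial derivatives of $\Lambda$ are nonpositive, and $\partial_t\Lambda=-\Psi(|s|)\phi'(t)<-1$ when $|s|\ge1>|t|$.

In any dimension $j$, define
$$\Upsilon(v)=\big(1-\mathrm{dist}^2(v,[-1,1]^j)\big)_+^2 .$$
It equals $1$ on the cube and vanishes unless $\|v\|_\infty<2$. Its gradient is bounded by $4$ and is $12$-Lipschitz. Moving a coordinate within $[-1,1]$ does not change its value.

For $\ell\ge32$, $b\in\mathbb R^m$ and keys $k\in\mathbb R^{m-1}$, define
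$$\mathcal L(b,k)=\ell F_m(b/\ell)+Q,\qquad Q=\sum_{i=1}^{m-1}\Upsilon(b_{>i},k_i)\,\ell\Big[\Lambda\big(\tfrac{b_i}\ell,0\big)-\Lambda\big(\tfrac{b_i}\ell,\tfrac{b_{i+1}}\ell\big)\Big].$$
We call the $i$th summand of $Q$ the $i$th lock.

**Lemma 9.**

(a) The $i$th lock is supported in $E_i=\{|b_i|\ge\ell/2,\ \|b_{>i}\|_\infty\le2,\ |k_i|\le2\}$. These closed sets are disjoint.

(b) $|Q|$, $\|\nabla Q\|$ and the Lipschitz constant of $\nabla Q$ are at most an absolute constant $C_1\ge1$.

(c) On $\{\|b_{>i}\|_\infty<1\}$, the function $\mathcal L$ depends only on $(b_{\le i+1},k_{\le i})$. If $i\ge1$, then on the subset where $|k_i|<1$ it depends only on $(b_{\le i},k_{<i})$.

*Proof.* Part (a) follows from the definitions and $\ell/2>2$.

For (b), at most one lock is nonzero near any point. On $E_i$ we have $|b_{i+1}|\le2$, so $\ell$ times the bracket is bounded by $C$. Its first two derivatives are also bounded by $C$. Apply the product rule.

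For (c), the links and locks that start at an index above $i$ vanish. Earlier locks do not depend on $b_{>i}$. If also $|k_i|<1$, then $\Upsilon(b_{>i},k_i)=1$, so the $i$th link and lock add up to $\ell\Lambda(b_i/\ell,0)$. ∎

### F.2 Nested Chains

Put $\mathsf m(s)=\min\{s,\sqrt s\}$. For $D,H\ge2$, call a $C^1$ function $\varphi:\mathbb R^n\to[-D,D]$ an *$(n,D,H)$-chain* if it has three properties.

- **(C1)** For $0\le j<n$, on $\{\|a_{>j}\|_\infty<1\}$ it depends only on $a_{\le j+1}$.
- **(C2)** If $|a_n|\le6C_1$, then some $j$ has $|a_j|\le D$ and $|\partial_j\varphi(a)|\ge1+\mathbf 1\{j=n\}$.
- **(C3)** $\|\nabla\varphi\|_\infty\le H$ and $\|\nabla\varphi(a)-\nabla\varphi(a')\|\le H\,\mathsf m(\|a-a'\|)$.

**Lemma 10.** For every sufficiently large $\bar D$, there is an $(n,\bar D,H)$-chain with $H\le\log^C\bar D$ and $n\ge\bar D/\log^C\bar D$.

*Proof.* With $\ell_0=7C_1$, the function $2\ell_0F_1(a/\ell_0)$ is a $(1,C,C)$-chain.

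Given an $(n,D,H)$-chain $\varphi$, put $\ell=C_2D$ for a large absolute constant $C_2$, and take an integer $2\le m\le\ell$. Order the variables as $b_1,a^1,b_2,\dots,a^{m-1},b_m$, where $a^i\in\mathbb R^n$. With keys $k_i=a_n^i/(3C_1)$, define
$$\varphi^+=3\mathcal L(b,k)+\sum_{i<m}\xi_i(b)\,\varphi(a^i),\qquad \xi_i(b)=\big(1-\Upsilon(4b_i/\ell)\big)\,\Upsilon(16b_{>i}/\ell).$$
The gate $\xi_i$ equals $1$ on $E_i$. It is supported in $\{|b_i|\ge\ell/4,\ \|b_{>i}\|_\infty\le\ell/8\}$, and these sets are disjoint. We claim that $\varphi^+$ is a chain with parameters
$$n^+\ge mn/2,\qquad D^+=C_3mD,\qquad H^+=C_3H$$
for an absolute constant $C_3\ge C_2$. The dimension is $m+(m-1)n$, and $|\varphi^+|\le Cm\ell+3C_1+D$. It remains to check the three properties.

*(C1).* Suppose all coordinates after a given position are below $1$ in magnitude. If all coordinates are small, only $b_1$ matters. Otherwise, let the position be $b_i$ or lie in $a^i$. The gates after $i$ vanish, and the other gates depend only on $b_{\le i}$.

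- If the position precedes $a_n^i$, then $|k_i|<1$. Apply the second part of Lemma 9(c), and (C1) for $\varphi(a^i)$.
- If the position is $a_n^i$, apply the first part of Lemma 9(c).

*(C2).* Let $|b_m|\le6C_1<\ell$.

- Suppose $(b,k)$ lies in no $E_i$. By (5), some $j$ has $|b_j|<\ell$ and $|3\partial_{b_j}\mathcal L|>3$. The gated sum changes this derivative by at most $CD/\ell\le1$, which leaves at least $2$.
- Suppose $(b,k)\in E_i$. Then $\xi_i=1$ and $|a^i_n|\le6C_1$, so (C2) for $\varphi$ supplies a coordinate $a^i_j$. The term $3\mathcal L$ affects that derivative only if $j=n$, and then by at most $1$. This leaves at least $1$, and $a_j^i$ is not the last coordinate.

*(C3).* Over a distance $s$, the gradient of $\mathcal L$ changes by at most
$$C\min\{s/\ell,\sqrt m\}+C\min\{s,1\}\le C\,\mathsf m(s).$$
Since $\nabla\varphi$ is $H$-Lipschitz and $|\varphi|\le D$, we have $G:=\sup\|\nabla\varphi\|\le2\sqrt{HD}\le2H\sqrt\ell$. By the product rule, the gradient of one gated term changes by at most
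$$H\,\mathsf m(s)+C\Big(G+\frac D\ell\Big)\min\Big\{\frac s\ell,1\Big\}+\frac C\ell\min\{Gs,2D\}\le CH\,\mathsf m(s).$$
At each point at most one gated term has a nonzero gradient, so at most two contribute to any difference. Finally, $\|\nabla\varphi^+\|_\infty\le H+C$. This proves the claim.

Now iterate with $m=\min\{\lceil D\rceil,\lfloor\bar D/(C_3D)\rfloor\}$ for as long as $m\ge2$. Every step except possibly the last at least squares $D$, so there are $O(\log\log\bar D)$ steps. At the end, $\bar D/(2C_3)<D\le\bar D$. Each step multiplies $H$ and $D/n$ by at most $2C_3$, which gives the stated bounds. ∎

### F.3 Hiding the Coordinates

For a radius $\rho$, let $\tau(x)=\Upsilon(\|x\|^2/\rho^2)\,x$. This map is the identity on the ball of radius $\rho$, and $\|\tau\|^2\le2\rho^2$. Its Jacobian is bounded by $C$ and is $C/\rho$-Lipschitz. Let $\mathrm{reg}\ge0$ be the function with $\mathrm{reg}(0)=0$ and gradient $Gx/\max\{\rho,\|x\|\}$.

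Given a function $\psi$ and a matrix $U$ with orthonormal columns, put
$$\bar\psi(x)=\psi(U^\top\tau(x))+\mathrm{reg}(x),\qquad G\ge1+C\sup\|\nabla\psi\|.$$
We use two facts.

- **(P1)** If $\nabla\psi$ has modulus of continuity $\varpi$, then $\nabla\bar\psi$ has modulus $C\varpi(Cs)+CG\min\{s/\rho,1\}$. This is the chain rule, and it also holds when a second block of variables is embedded by $\tau$.
- **(P2)** Let $a=U^\top\tau(x)$. If some $j$ has $|\partial_j\psi(a)|\ge1$ and $|a_j|\le\rho/(2G)$, then $\|\nabla\bar\psi(x)\|\ge1/2$. For $\|x\|\ge\rho$ the regularizer dominates. For $\|x\|<\rho$ the derivative along $U_j$ is $\partial_j\psi(a)+Ga_j/\rho$.

We take $\rho$ as large as needed, since it affects only the dimension $d$.

Let $U,W$ be independent, uniformly random matrices, each with $d$ rows and at most $n+1$ orthonormal columns. For a scale $r>0$, the *coordinates* of a point $(x,y)$ are the entries of $U^\top\tau(x/r)$ and $W^\top\tau(y/r)$. Arrange the columns in blocks $1,\dots,n$ of at most two columns each, and regard any remaining columns as public. A point is *$i$-blind* if its coordinates along all blocks after $i$ are below $1$ in magnitude.

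**Lemma 11.** Suppose each call draws a coin $\iota\sim\mathrm{Bernoulli}(p)$. Suppose also that, for $i<n$, the answer at an $i$-blind point is determined by the point, the coin, the public columns and the first $i+\iota$ blocks. If $N\le n/(4p)$ and $d$ is large enough, then the output of any algorithm making $N$ calls is $(n-1)$-blind with probability at least $5/8$.

*Proof.* Let $i_t$ be the number of successful coins among the first $t$, capped at $n$. Markov's inequality gives $\Pr(i_N=n)\le1/4$.

Consider a simulated run in which call $t$ is answered as if its point were $i_{t-1}$-blind, using only the first $i_t$ blocks. Treat the output as point $N+1$, with $y=0$. Point $t$ is then determined by the algorithm's seed, the coins, the public columns and the first $i_{t-1}$ blocks.

Given these, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-n-1$. Its coordinate therefore has second moment at most $2\rho^2/(d-n-1)$. By Markov's inequality and a union bound, every point $t$ is $i_{t-1}$-blind except with probability $4n(N+1)\rho^2/(d-n-1)$. This is at most $1/8$ for large $d$. Outside that exception, induction on $t$ shows that the simulated and true runs coincide. ∎

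In both constructions below, no $(n-1)$-blind output is $\epsilon$-stationary. Averaging over $U,W$ then gives a fixed instance on which the algorithm fails with probability at least $5/8$, unless $N>n/(4p)$.

### F.4 Proof of Theorem 2(i)

**Instance.** For a large absolute constant $C_4$, put $r=(C_4\epsilon)^{1/\nu}$, $\ell=1/r$ and $m=\lfloor1/(C_4\epsilon)\rfloor$. With $b=U^\top\tau(x/r)$, $k=W^\top\tau(y/r)$ and $G=C\sqrt m$, define
$$f=4\epsilon r\big[\mathcal L(b,k)+\mathrm{reg}(x/r)\big],\qquad g=\tfrac12\|y-Y(x)\|^2,\qquad Y(x)=3r\sum_{i<m}\big(1-\Upsilon(4b_i/\ell)\big)W_i .$$
Then $y^*=Y$ and $\|Y\|/r\le3\sqrt m<\rho$. At $y=Y(x)$ we therefore have $k_i=3$ whenever $|b_i|\ge\ell/2$. So $u^*(x)$ avoids every $E_i$, which gives $\nabla_yf(u^*(x))=0$ and
$$\Phi(x)=4\epsilon r\big[\ell F_m(b/\ell)+\mathrm{reg}(x/r)\big].$$
The initial gap is at most $C\epsilon m\le1$. By (5) and (P2), $\|\nabla\Phi(x)\|\ge2\epsilon$ whenever $|b_m|<1$.

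**Regularity.** Take $\rho\ge2G\ell$. By Lemma 9(b) and (P1), over a distance $s\le1$ the gradient of $f$ changes by at most
$$C\epsilon\big(s+\min\{s/r,1\}\big)\le C\epsilon(1+r^{-\nu})s^\nu\le s^\nu .$$
For $s>1$, use $\|\nabla f\|\le C\epsilon\sqrt m\le1/2$. The Jacobian $\nabla Y$ is bounded by $Cr$ and is $Cr$-Lipschitz. Since $A=[-\nabla Y\ \ I]$, Assumptions 1 and 2 hold.

**Oracle.** Return $\nabla f$ exactly. Let $j$ be the last index with $|b_j|\ge1$. If it exists and $j<m$, multiply the $j$th summands of $Y$ and $\nabla Y$ by $\iota/p$ when forming $\hat c$ and $\hat A$. All later summands vanish. These estimates are unbiased, with mean squared error at most $Cr^2/p$. So Assumption 3 holds for some $p=O(r^2)$.

**Counting.** Make $U_1$ public, and let block $i$ be $(W_i,U_{i+1})$ for $i\le n:=m-1$. At an $i$-blind point, Lemma 9(c) shows that $\nabla f$ involves only $U_{\le i+1}$ and $W_{\le i}$. The lower-level answers involve in addition only $W_{i+1}$, and only when $\iota=1$. Lemma 11 gives
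$$N>\frac{m-1}{4p}=\Omega(\epsilon^{-1}r^{-2})=\Omega(\epsilon^{-1-2/\nu}).\qquad∎$$

### F.5 Proof of Theorem 2(ii)

**Instance.** Let $\varphi$ be the chain of Lemma 10, and put $r=(C_4\epsilon H)^{1/\nu}$. Set
$$f(x,y)=4\epsilon r\,\bar\varphi(x/r),\qquad g(x,y)=\tfrac12y^2,$$
with exact lower-level oracles. For $\nu\in[1/2,1]$ we have $\mathsf m(s)\le s^\nu$. So (C3) and (P1), with $\rho\ge G^2$, give Assumption 1.

The initial gap is at most $8\epsilon r\bar D$. This is at most $1$ for $\bar D=\epsilon^{-1-1/\nu}/\log^{C_5}(1/\epsilon)$ with $C_5$ large. By (C2) and (P2), $\|\nabla\Phi(x)\|\ge2\epsilon$ whenever $a=U^\top\tau(x/r)$ has $|a_n|<1$.

**Oracle.** Let $j$ be the last index with $|a_j|\ge1$, or $0$ if there is none. Let $g_0(a)$ be $\nabla\varphi(a_{\le j},0)$ with its entries after $j$ set to zero. In the chain rule for $\nabla f$, replace $\nabla\varphi(a)$ by the unbiased estimate
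$$g_0(a)+\frac\iota p\big(\nabla\varphi(a)-g_0(a)\big).$$
By (C1), $\nabla\varphi(a)$ depends only on $a_{\le j+1}$ and is supported on those coordinates. By (C3), $\|\nabla\varphi(a)-g_0(a)\|\le2H$. Hence the variance is at most $1$ for some $p=O(\epsilon^2H^2)$.

**Counting.** Let block $i$ be $U_i$. The answer at an $i$-blind point involves only $U_{\le i+\iota}$. Lemma 11 gives
$$N>\frac n{4p}=\Omega\Big(\frac{\epsilon^{-3-1/\nu}}{\log^C(1/\epsilon)}\Big).$$
For $\nu=1$, the modulus in (C3) need only be linear. The function $\varphi(a)=2\ell_0F_n(a/\ell_0)$ then serves with $H=O(1)$ and $\bar D\asymp n\asymp\epsilon^{-2}$, and no logarithm is lost. ∎
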